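# Ordering-based Causal Discovery When Randomness Decreases on $k$ Edges

Claude

*Autonomous unpublished manuscript*

## Abstract

Vo et al. (2026) recover the causal order of categorical variables from the discrete score, provided that conditional randomness never decreases along an edge. This paper determines the price of exceptions to that condition. Call an edge an *inversion* if randomness decreases along it. We show that a causal graph is determined by the data distribution and its set of inversions, and can be rebuilt from them in polynomial time. A sparse graph on $d$ nodes with $k$ unknown inversions, fewer than any competing graph has, is then recoverable in time $O(d^{k+5})$ under a mild non-cancellation condition. Our main result is that the exponent $k$ is necessary, even for beating a random order. Under the randomized Strong Exponential Time Hypothesis, no algorithm running in time $O(d^{k-\varepsilon})$ orients a fraction $1/2+\delta$ of the edges correctly. This holds with exact conditional entropies, a known skeleton of degree three, and equal entropies at all but $k$ nodes.

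## 1 Introduction

A causal *directed acyclic graph* (DAG) is hard to learn from observational data for two reasons. Many graphs explain the same distribution, and searching among them is NP-hard even with unlimited data [5]. Ordering-based methods can address both difficulties through an assumption on noise levels. If noise variances are equal, or grow along the graph, the nodes can be sorted greedily [4, 8, 14].

Vo et al. [22] bring this idea to categorical data within the score matching framework of [18]. They measure the noise of a mechanism by a concave function of its conditional distribution, such as entropy, and require that it never decrease from parent to child. Repeated leaf removal then gives a valid order.

This requirement is one inequality per edge, and a large network can hardly be expected to satisfy all of them. Vo et al. run their experiments in regimes where it may fail, and suggest that the order is still recovered in those parts of the graph where it holds. This leads to our question: **on how many edges can the condition fail before the causal order is lost?** We show that any fixed number can be handled, that each costs a factor $d$ in running time on sparse graphs, and that the damage need not be local.

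**Contributions.**

- We prove that the violated edges determine the graph, for every positive distribution and every randomness measure (Theorem 1). Neither faithfulness nor a bound on the size of the violations is needed.
- We prove a lower bound that matches the resulting search algorithm up to an additive constant in the exponent (Theorem 2). It applies to any constant advantage over a random order.
- We show, unconditionally, that the largest possible number of graphs with $k$ violated edges explaining one distribution is of order $d^{2k}$. Exempting a single *node* already allows $2^{d-1}$ graphs (Proposition 1).

Proofs are in Appendix A, and further related work is in Appendix B.

## 2 Preliminaries

**Notation.** The nodes are $V=[d]$, and $X_T=(X_v)_{v\in T}$. We write $\mathrm{pa}(v)$ for the parents of $v$ and $\mathrm{nd}(v)$ for its non-descendants, excluding $v$. For an order $\pi$ and a DAG $\mathbf G=(V,\mathbf E)$, the divergence $D_{top}(\pi,\mathbf G)$ of [18] counts the edges $u\to v$ for which $\pi$ puts $v$ before $u$. A uniformly random order has expected divergence $|\mathbf E|/2$.

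### 2.1 Structural Causal Model

Each $X_v$ takes finitely many values, and the joint distribution $p$ is strictly positive. A DAG is an *I-map* of $p$ if $p(x)=\prod_v p(x_v\mid x_{\mathrm{pa}(v)})$. It is *minimal* if deleting any edge destroys this property. Every order of $V$ is a topological order of exactly one minimal I-map [21].

The graph of an acyclic structural causal model with independent noises is an I-map, and we assume that it is minimal. This takes the place of the regularity Condition 2 of [22].

### 2.2 Randomness of the Discrete Score

A *randomness measure* $\phi$ is a continuous, symmetric, strictly concave function of a probability vector. For $v\notin T$, define

$$\Phi(v\mid T)=\mathbb E\big[\phi\big(p(X_v\mid X_T)\big)\big],\qquad h_{\mathbf G}(v)=\Phi(v\mid \mathrm{pa}(v)).$$

The quantity $\Phi(v\mid T)$ is the statistic that [22] computes from the discrete score of the marginal on $T\cup\{v\}$. For Shannon entropy, measured in bits, it equals $H(X_v\mid X_T)$.

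### 2.3 Model of Computation

Algorithms have an oracle that returns any value $\Phi(v\mid T)$ exactly. This separates the search problem from score estimation.

The *randomized Strong Exponential Time Hypothesis* (SETH) [9] states that for every $\varepsilon>0$ there is a $q$ such that no bounded-error algorithm decides $q$-SAT on $n$ variables in time $O(2^{(1-\varepsilon)n})$. We use the following theorem.

**Fact 1** (Calabro, Impagliazzo, Kabanets and Paturi [2]). *Randomized SETH implies the same statement for Unique $q$-SAT, where the formula is promised to have at most one satisfying assignment.*

## 3 Learning DAGs from Monotone Randomness

The assumption of [22], their Condition 3, is the following.

**Condition 1** (Non-decreasing randomness). *Every edge $u\to v$ of $\mathbf G$ satisfies $h_{\mathbf G}(u)\le h_{\mathbf G}(v)$.*

Under Condition 1, every maximizer of $\Phi(v\mid V\setminus\{v\})$ is a leaf. One removes it and repeats.

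Several related criteria allow the noise level to decrease, as long as the decrease is outweighed by the information carried by the edges [7, 8, 14, 20]. These criteria are designed so that every greedy step remains correct. They give no guarantee once a single violation misleads one step.

*Table 1: Assumptions on noise levels and the resulting guarantees.*

| Work | Departure from monotonicity | Guarantee |
|---|---|---|
| Equal variances [4, 16] | none | greedy recovery |
| Non-decreasing randomness [22] | none | greedy recovery |
| Gap conditions [7, 8, 14, 20] | outweighed by edge information | greedy recovery |
| Partial homoscedasticity [23] | arbitrary between known blocks | equivalence classes |
| This paper | any size, on $k$ unknown edges | time $d^{k+O(1)}$ on sparse graphs, with a matching lower bound |

**Our aim is to characterize what can be recovered when the violations are few, but their sizes and positions are unknown.**

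## 4 Ordering-based Causal Discovery with Inversions

**Definition 1** (Inversion). An edge $u\to v$ of a minimal I-map $\mathbf G$ is an *inversion* if $h_{\mathbf G}(u)>h_{\mathbf G}(v)$. The set of inversions is $\mathrm{Inv}(\mathbf G)$.

Condition 1 says that $\mathrm{Inv}(\mathbf G)$ is empty.

### 4.1 Identification of Causal Order

**Theorem 1.** *Let $\phi$ be any randomness measure and $\mathbf G$ a minimal I-map of a positive distribution. Let $F$ be a set of ordered pairs such that $\mathrm{Inv}(\mathbf G)\subseteq F$ and $u\in\mathrm{nd}(v)$ for all $(u,v)\in F$. Given $F$, Algorithm 1 returns $\mathbf G$ using $O(d^4)$ oracle calls and $O(d^5)$ time. In particular, distinct minimal I-maps of the same distribution have distinct sets of inversions.*

For $F=\emptyset$, this gives the identifiability of the order under Condition 1. For a total order $F$, it gives the uniqueness of the minimal I-map of that order. In between, it shows that if a partial order is known, Condition 1 is needed only on the edges whose endpoints it leaves incomparable.

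---

**Algorithm 1: Reconstruction from inversions**

**Input:** a set $F$ of ordered pairs of distinct nodes. Write $F(v)=\{u:(u,v)\in F\}$.

**Output:** parent sets $P(v)$.

Start with $S=\emptyset$ and repeat until $S=V$:

1. For each $v\notin S$:
   - Set $T=S$. Let $W$ denote $T\cup\bigcup_{t\in T}P(t)\cup F(v)\cup\{v\}$, updated whenever $T$ changes.
   - While some $u\in T$ satisfies $\Phi(u\mid W\setminus\{u\})=\Phi(u\mid P(u))$, delete one such $u$ from $T$.
   - Set $B_v=T\cup F(v)$.
2. Choose $v\notin S$ minimizing $\Phi(v\mid B_v)$.
3. Set $P(v)=\{u\in B_v:\Phi(v\mid B_v\setminus\{u\})>\Phi(v\mid B_v)\}$ and add $v$ to $S$.

---

The algorithm processes nodes in order of randomness, which need not be a causal order. The set $S$ can therefore contain descendants of a candidate $v$, and conditioning on them would make $v$ look less random than it is. The deletion loop removes them without knowing the paths that lead to them.

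When the inversions are unknown, we can try every small set $F$. The *Markov network* $K(p)$ joins $u$ and $v$ if the singleton conditional $p(X_v\mid x_{-v})$ depends on $x_u$. Call a DAG *visible* if its skeleton is contained in $K(p)$. This excludes exact cancellation of an edge in the score, and it is implied by faithfulness.

**Corollary 1.** *Fix $k$ and $\Delta$, and let $p$ be positive.*

1. *There are $O(d^{2k})$ minimal I-maps with at most $k$ inversions. They can be listed in time $O(d^{2k+5})$.*
2. *Among these, $O(d^k)$ are visible and have in-degree at most $\Delta$. They can be listed in time $O(d^{k+5})$.*

### 4.2 A Matching Lower Bound

The list can contain more than one graph (Section 5). To isolate the computational question, we restrict attention to models with no ambiguity.

**Definition 2.** Let $\phi$ be Shannon entropy. The class $\mathcal M_k$ consists of the pairs $(p,\mathbf G)$ such that $\mathbf G$ is a visible minimal I-map of $p$, has in-degree at most three and at most $k$ inversions, and has strictly fewer inversions than every other minimal I-map of $p$.

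On $\mathcal M_k$ the distribution determines the graph, and Corollary 1 finds it exactly in time $O(d^{k+5})$.

**Theorem 2.** *Assume randomized SETH, and fix an integer $k\ge2$ and $\varepsilon,\delta>0$. No randomized algorithm running in time $O(d^{k-\varepsilon})$ outputs, with probability at least $2/3$ on every $(p,\mathbf G)\in\mathcal M_k$, an order $\pi$ with*

$$D_{top}(\pi,\mathbf G)\le\left(\tfrac12-\delta\right)|\mathbf E|.$$

*For a constant $C=C(k,\varepsilon,\delta)$, this remains true when all of the following hold:*

1. *The skeleton has maximum degree three and is given to the algorithm.*
2. *Every variable has 16 states, and every conditional probability is at least $10^{-4}$.*
3. *All but $k$ nodes have the same conditional entropy $h_{\mathbf G}(v)$.*
4. *Every edge $u\to v$ has $I(X_u;X_v\mid X_T)\ge(\log d)^{-C}$ for all $T\subseteq V\setminus\{u,v\}$.*
5. *The algorithm may also draw samples, at cost $d$ each, and evaluate the singleton conditionals of any marginal to $(\log d)^{O(1)}$ bits.*

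The classes $\mathcal M_k$ are nested. So under SETH, polynomial-time recovery extends to every constant number of violated edges, and to no number tending to infinity with $d$. By Theorem 1, the difficulty lies entirely in locating the inversions, and a better score estimator cannot remove it.

The proof builds $k$ gadgets, each of which must contain an inversion. Its position selects a truth assignment to $n/k$ variables of a formula and forces the orientation of the whole gadget. The $k$ orientations are jointly acyclic exactly when the formula is satisfied. Almost all edges spell out an error-correcting encoding of the selected assignments, so even a slightly informative order reveals one of them, up to a short list.

### 4.3 Connection to Additive Noise Models

The proof of Theorem 1 uses only positivity, the usual rules of conditional independence, and one property of $\Phi$: enlarging the conditioning set lowers $\Phi$, strictly unless the added variables are conditionally independent of $X_v$. For a non-degenerate Gaussian vector, $\mathrm{Var}(X_v\mid X_T)$ has this property. Theorem 1 and Corollary 1 therefore also hold for linear Gaussian models, where an inversion is an edge along which the noise variance decreases.

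## 5 Extremal Examples

A familiar example shows why Definition 2 needs its uniqueness requirement. Take a stationary symmetric binary Markov chain. Each of its two end-to-end orientations has exactly one inversion, and every order gets at least half of the edges wrong in one of them.

The next result shows how large the ambiguity can be. It uses no complexity assumption.

**Proposition 1.** *Fix $k\ge1$. For infinitely many $d$ there are positive distributions of each of the following kinds.*

1. *For any $\phi$: the variables are binary, and at least $(d/2k)^k$ visible minimal I-maps have in-degree at most one and exactly $k$ inversions.*
2. *For Shannon entropy: at least $(d/2k)^{2k}$ minimal I-maps have exactly $k$ inversions. Here the number of states grows with $d$.*
3. *For any $\phi$: the variables are binary, and in at least $2^{d-1}$ minimal I-maps every inversion starts at the same fixed node.*

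Thus both counts in Corollary 1 have the right order. Vo et al. write their condition as one inequality per parent node. Part 3 shows that dropping just one of those inequalities already rules out a polynomial list, so violations must be counted by edges.

## 6 Limitations and Conclusion

Non-decreasing randomness is the first level of a hierarchy indexed by the number of inversions. On sparse visible graphs, each further level costs a factor $d$. Under SETH this cost cannot be avoided, even by settling for a slight advantage over a random order.

Three limitations remain. First, the algorithms work at the population level, and estimating $\Phi$ on large conditioning sets is a separate problem. Second, Theorem 2 is a worst-case statement for Shannon entropy, and does not conflict with good performance on random networks. Third, for dense or non-visible graphs, we only place the exponent of the search problem between $k$ and $2k+5$.

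## A Proofs

### A.1 Proof for Theorem 1 and Corollary 1

Fix a minimal I-map $\mathbf G$ of a positive distribution, and write $h=h_{\mathbf G}$.

**Lemma 1.**

(a) *If $T\subseteq T'\subseteq V\setminus\{v\}$, then $\Phi(v\mid T)\ge\Phi(v\mid T')$, with equality if and only if $X_v\perp X_{T'\setminus T}\mid X_T$.*

(b) *If $T\subseteq\mathrm{nd}(v)$, then $\Phi(v\mid T)\ge h(v)$, with equality if and only if $\mathrm{pa}(v)\subseteq T$.*

(c) *If $u\in\mathrm{pa}(v)$ and $\mathrm{pa}(v)\setminus\{u\}\subseteq Q\subseteq\mathrm{nd}(v)\setminus\{u\}$, then $X_u\not\perp X_v\mid X_Q$.*

*Proof.* (a) The vector $p(X_v\mid x_T)$ is a mixture, with positive weights, of the vectors $p(X_v\mid x_{T'})$ that extend $x_T$. Apply Jensen's inequality and strict concavity.

(b) The Markov property gives $\Phi(v\mid T\cup\mathrm{pa}(v))=h(v)$. By (a), the inequality holds, with equality exactly when $p(x_v\mid x_T)=p(x_v\mid x_{\mathrm{pa}(v)})$ for all $x$. This identity holds if $T$ contains the parents. If it held while $T$ omitted a parent $u$, its right side would not depend on $x_u$, and the edge $u\to v$ could be deleted.

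(c) By (b), $\Phi(v\mid Q)>h(v)=\Phi(v\mid Q\cup\{u\})$. Apply (a). ∎

**Proof of Theorem 1.** We show by induction that $P(u)=\mathrm{pa}(u)$ for all $u\in S$. Assume this holds at the start of a round.

*Step 1: $B_v\subseteq\mathrm{nd}(v)$ for every $v\notin S$.*

We have $F(v)\subseteq\mathrm{nd}(v)$ by assumption. Suppose the final set $T$ contains a descendant of $v$, and let $u$ be the last such node in a topological order of $\mathbf G$. Then:

- No descendant of $u$ lies in $T$, by the choice of $u$.
- No descendant of $u$ is a parent of a node of $T$, since that node would also descend from $u$.
- No descendant of $u$ lies in $F(v)\cup\{v\}$, since it would descend from $v$.

Hence $\mathrm{pa}(u)\subseteq W\setminus\{u\}\subseteq\mathrm{nd}(u)$. By Lemma 1(b), $u$ passes the deletion test. This contradicts the termination of the loop.

*Step 2: if $\mathrm{pa}(v)\subseteq S\cup F(v)$, then $\mathrm{pa}(v)\subseteq B_v$.*

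Suppose the loop deletes a parent of $v$, and let $u$ be the first one deleted. At that moment $W$ contains $v$, $\mathrm{pa}(v)$ and $\mathrm{pa}(u)$. By Lemma 1(a), $X_u$ is independent of the other variables in $W$ given $X_{\mathrm{pa}(u)}$. Put

$$Q=(\mathrm{pa}(v)\cup\mathrm{pa}(u))\setminus\{u\}.$$

Weak union and decomposition give $X_u\perp X_v\mid X_Q$. All nodes of $Q$ are ancestors of $v$, so this contradicts Lemma 1(c).

*Step 3: the chosen node receives its true parents.*

Among the minimizers of $h$ on $V\setminus S$, let $v^*$ be the first in a topological order. Any parent $u\notin S$ of $v^*$ has $h(u)>h(v^*)$, so $(u,v^*)\in\mathrm{Inv}(\mathbf G)\subseteq F$. Thus Step 2 applies to $v^*$. For the node $v$ chosen by the algorithm, Step 1 and Lemma 1(b) now give

$$h(v)\le\Phi(v\mid B_v)\le\Phi(v^*\mid B_{v^*})=h(v^*)\le h(v).$$

Equality holds throughout, so $\mathrm{pa}(v)\subseteq B_v\subseteq\mathrm{nd}(v)$. By Lemma 1(b), deleting $u$ from $B_v$ raises $\Phi$ exactly when $u$ is a parent. Hence $P(v)=\mathrm{pa}(v)$.

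There are $d$ rounds, at most $d$ candidates per round, and $O(d^2)$ tests per candidate. The set operations take $O(d^5)$ time in total. Taking $F=\mathrm{Inv}(\mathbf G)$ shows that $p$ and the inversions determine $\mathbf G$. ∎

**Proof of Corollary 1.** Run Algorithm 1 on every set $F$ of at most $k$ ordered pairs. Keep the outputs that are minimal I-maps with at most $k$ inversions. To test an output, check that it is acyclic and take a topological order. By Lemma 1(a), it is an I-map exactly when, for every $v$, conditioning on all predecessors gives the value $\Phi(v\mid P(v))$. It is then minimal exactly when deleting any parent raises this value. By Theorem 1, no graph is missed. This proves part 1.

For part 2, compute $K(p)$ with $O(d^2)$ oracle calls, using Lemma 1(a). If $p$ has an I-map of in-degree at most $\Delta$, then two nodes adjacent in $K(p)$ must occur together in one of its factors. So either the required list is empty, or $K(p)$ has at most $\binom{\Delta+1}{2}d$ edges. The inversions of a visible graph are orientations of these edges, so $O(d^k)$ sets $F$ suffice. ∎

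### A.2 Proof for Theorem 2

We first turn the problem into one about orientations of a weighted graph. We then build a gadget, link $k$ copies of it, and decode an approximate order.

#### From weighted graphs to distributions

For an orientation $O$ of a weighted graph, let $\mathrm{in}_O(v)$ be the total weight of the edges entering $v$.

**Lemma 2.** *Let $K$ be an undirected graph of maximum degree at most $D$, with edge weights $w_e>0$ and node offsets $b_v\ge0$. Let $\eta>0$ satisfy $\eta w_e\le\frac12$ and $\eta b_v\le\frac12$ throughout. There is a positive distribution $p$, with $2^{D+1}$ states per variable, such that*

$$H(X_v\mid X_T)=D+\tfrac12+\eta\Big(b_v-\sum_{u\in T:\ uv\in K}w_{uv}\Big).\tag{1}$$

*Its Markov network is $K$, and its minimal I-maps are exactly the acyclic orientations of $K$. Every conditional probability $p(x_v\mid x_T)$ is at least $10^{-(D+1)}$.*

*Proof.* For each edge $e=uv$, draw two fair bits whose XOR has entropy $1-\eta w_e$ and is independent of each bit. Give one bit to $u$ and the other to $v$. Also give each node $v$ a further $D-\deg(v)$ fair bits, and one bit of entropy $\frac12+\eta b_v$. All these draws are independent. Let $X_v$ be the tuple of the $D+1$ bits at $v$.

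Given $X_T$, the bits at $v$ are independent. An edge bit has conditional entropy $1-\eta w_e$ if its partner is observed, and entropy $1$ otherwise. This proves (1). Each bit has conditional entropy at least $\frac12$ for every $x_T$, so both of its values have probability above $0.1$.

By (1) and Lemma 1(a), for $P\subseteq T$ we have $X_v\perp X_{T\setminus P}\mid X_P$ exactly when $P$ contains all neighbours of $v$ in $T$. Hence $K(p)=K$. It also follows that in the minimal I-map of any order, the parents of $v$ are its earlier neighbours. ∎

#### The selector gadget

Let $m\ge2$, and let $A$ be a set of $N\ge2m$ *options*. For each $c\in[m]$ we are given a length $L_c\ge1$ and labels $\lambda_c(a)\in\{0,1\}$ for $a\in A$. The *selector* is the following weighted DAG.

- For each $c$ there is a *hub* $z_c$, from which two directed paths leave, called *rails* $(c,0)$ and $(c,1)$. Rail $(c,\beta)$ first visits $L_c$ *plain* nodes. It then visits one node $y_{c,a}$ for each option $a$ with $\lambda_c(a)=\beta$, in any fixed order. Rail edges have weight 1.
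- For each $a$ there is a path $s_{a,1}\to\dots\to s_{a,m}\to r_a$, whose $c$-th edge has weight $c$.
- For all $c$ and $a$ there is an edge $y_{c,a}\to s_{a,c}$ of weight 1.

Call this orientation the *reference* orientation, written $\mathrm{ref}$. Let $Z$ be the set of hubs. For any orientation $O$ of the selector, define the integer

$$f_O(v)=\mathrm{in}_{\mathrm{ref}}(v)+\mathbf 1[v\in Z]-\mathrm{in}_O(v).$$

Then $\sum_v f_O(v)=m$. A *drop* of $O$ is an edge $u\to v$ with $f_O(u)>f_O(v)$.

Let $R_a$ consist of $r_a$ and its ancestors in the reference orientation. It contains the path of option $a$ and, for every $c$, the rail segment from $z_c$ to $y_{c,a}$. Let $O_a$ be obtained from the reference orientation by reversing all edges inside $R_a$.

**Lemma 3.** *Each $O_a$ is acyclic. The function $f_{O_a}$ equals $m$ at $r_a$ and $0$ elsewhere, so $O_a$ has exactly one drop. Every acyclic orientation that is not of the form $O_a$ has at least two drops.*

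*Proof.* The orientation $O_a$ is acyclic inside $R_a$ and outside $R_a$, and no edge enters $R_a$. So it is acyclic.

The reversal gives each hub incoming weight 1. Each rail node of $R_a$ other than a hub keeps incoming weight 1, and $s_{a,c}$ keeps incoming weight $c$. The node $r_a$ loses weight $m$, and nothing changes outside $R_a$. This gives the stated $f_{O_a}$. The only drop is $r_a\to s_{a,m}$.

Conversely, let $O$ be acyclic with at most one drop. Write $f=f_O$, $U=\{v:f(v)>0\}$ and $f(U)=\sum_{v\in U}f(v)$. Let $\mathrm{out}_O(U)$ be the total weight of the edges leaving $U$ in $O$. Summing the definition of $f$ over $U$ gives

$$m\le f(U)=|U\cap Z|+\mathrm{out}_O(U)-\mathrm{out}_{\mathrm{ref}}(U).\tag{2}$$

Every edge leaving $U$ in $O$ is a drop. There is at most one, so $\mathrm{out}_O(U)\le m$. Since $f$ is integer-valued, (2) gives $|U|\le f(U)\le2m$.

A hub and its two rails contain more than $N\ge2m$ nodes. So for each hub in $U$, some edge of its rails leaves $U$ in the reference orientation. Different hubs give different edges. Let $\omega$ be the total weight of the non-rail edges leaving $U$ in the reference orientation. Then $\mathrm{out}_{\mathrm{ref}}(U)\ge|U\cap Z|+\omega$, and (2) becomes

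$$m\le f(U)\le\mathrm{out}_O(U)-\omega\le m.$$

Hence $f(U)=m$, $\omega=0$, and the single edge leaving $U$ in $O$ has weight $m$. This edge joins $s_{a,m}$ and $r_a$ for some $a$. As $\omega=0$, it points against its reference direction, so $f(r_a)=m$ and $U=\{r_a\}$. Outside $U$, the function $f$ is non-positive and sums to zero, so it vanishes. Thus $\mathrm{in}_O=\mathrm{in}_{O_a}$ at every node.

Finally, consider the edges on which $O$ and $O_a$ differ, directed as in $O$. They form a DAG. If there were any such edges, some node would have an outgoing edge and no incoming edge among them. That node would satisfy $\mathrm{in}_O<\mathrm{in}_{O_a}$. Hence $O=O_a$. ∎

#### Encoding a formula

We may assume $\varepsilon\le1$ and $\delta<\frac12$. By Fact 1, choose $q$ so that Unique $q$-SAT has no randomized algorithm running in time $O(2^{(1-\varepsilon/(2k))n})$.

Let $\psi$ be an instance with $n$ variables and $M=O(n^q)$ clauses. After adding fewer than $k$ variables fixed by unit clauses, we may assume that $k$ divides $n$. Split the variables into $k$ equal groups, indexed by $t\in\mathbb Z_k$, and set

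$$A=\{0,1\}^{n/k},\qquad N=|A|,\qquad \ell=\lceil16n/\delta^4\rceil,\qquad m=M+\ell,\qquad L=\lceil3mN/\delta\rceil.$$

For large $n$ we have $N\ge2m$.

Draw independent uniform codewords $\chi_a\in\{\pm1\}^\ell$ for $a\in A$. By Hoeffding's inequality and a union bound, with probability at least $1-N^2e^{-\delta^4\ell/8}=1-o(1)$,

$$\langle\chi_a,\chi_{a'}\rangle\le\delta^2\ell/2\qquad\text{for all }a\ne a'.\tag{3}$$

Build one selector for each group $t$, with two kinds of coordinates.

- **Clause coordinates** $c\le M$. Set $L_c=1$. Set $\lambda^t_c(a)=0$ if assigning $a$ to group $t$ makes some literal of clause $c$ true, and $\lambda^t_c(a)=1$ otherwise. Call the plain node of rail $(c,1)$ the *gate* $g^t_c$.
- **Code coordinates** $c=M+j$ for $j\in[\ell]$. Set $L_c=L$ and $\lambda^t_c(a)=(1+\chi_a(j))/2$.

For each $c\le M$ and $t\in\mathbb Z_k$, add a *link* of weight $\frac14$, with reference direction $z^{t-1}_c\to g^t_c$. The links form a matching, and the resulting undirected graph $K$ has maximum degree three.

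Let $b_v$ be the reference incoming weight of $v$, links included, plus 1 if $v$ is a hub. All weights and offsets are at most $m$. Let $p$ be the distribution of Lemma 2 with $D=3$ and $\eta=1/(4m)$.

For $\mathbf a=(a_t)_t\in A^k$, let $\mathbf G_{\mathbf a}$ orient selector $t$ as $O_{a_t}$ and keep every link in its reference direction.

**Lemma 4.** *The minimal I-maps of $p$ with at most $k$ inversions are exactly the graphs $\mathbf G_{\mathbf a}$ for which $\mathbf a$ satisfies $\psi$. Each has exactly $k$ inversions.*

*Proof.* By Lemma 2, a minimal I-map $\mathbf G$ is an acyclic orientation of $K$, and

$$h_{\mathbf G}(v)=\tfrac72+\eta\,\big(f(v)+\rho(v)\big).$$

Here $f(v)$ is computed within the selector containing $v$. The term $\rho(v)$ equals $\frac14$ at the gate of a reversed link, $-\frac14$ at the hub of a reversed link, and $0$ elsewhere. Since $f$ is integer-valued, every drop is an inversion.

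Suppose $\mathbf G$ has at most $k$ inversions. By Lemma 3, each selector contains at least one. So each contains exactly one and is oriented as some $O_{a_t}$, and no link is an inversion. Now $f$ vanishes at all hubs and gates, so a reversed link would be an inversion. Hence $\mathbf G=\mathbf G_{\mathbf a}$.

Conversely, an acyclic $\mathbf G_{\mathbf a}$ is a minimal I-map. Its entropies are $\frac{15}4$ at the $k$ nodes $r_{a_t}$, which are sources of degree one, and $\frac72$ elsewhere. So it has exactly $k$ inversions.

It remains to decide when $\mathbf G_{\mathbf a}$ is acyclic. Each selector is acyclic, so a directed cycle alternates between links and paths inside a selector. Such a path runs from a gate $g^t_c$ to a hub $z^t_{c'}$. All hubs of selector $t$ lie in $R_{a_t}$, and no selector edge enters this set. So the whole path lies in $R_{a_t}$, and it is the reversal of a reference path from $z^t_{c'}$ to $g^t_c$. This forces $c'=c$ and $\lambda^t_c(a_t)=1$. Conversely, if $\lambda^t_c(a_t)=1$, then $g^t_c\to z^t_c$ is an edge.

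Each link advances $t$ by one, so a cycle visits all selectors. Therefore a cycle exists exactly when some clause $c$ has $\lambda^t_c(a_t)=1$ for every $t$, that is, when $\mathbf a$ falsifies $c$. ∎

If $\psi$ is satisfiable, its satisfying assignment $\mathbf a$ is unique. Lemmas 2 and 4 then give $(p,\mathbf G_{\mathbf a})\in\mathcal M_k$, with items 1–3 of the theorem. The number of nodes satisfies $N\le d\le N\cdot\mathrm{poly}(n)$. By (1), every edge has conditional mutual information at least $1/(16m)$, whatever the conditioning set. Since $m=\mathrm{poly}(n)$ and $n\le k\log_2d$, item 4 follows.

#### Decoding an approximate order

**Lemma 5.** *Assume (3). From any order $\pi$ one can compute, in time $N\cdot\mathrm{poly}(n)$, sets $J_t\subseteq A$ of size at most $2/\delta^2$ with the following property. If $D_{top}(\pi,\mathbf G_{\mathbf a})\le(\frac12-\delta)|\mathbf E|$, then $a_t\in J_t$ for some $t$.*

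*Proof.* In selector $t$, consider the first $L$ edges of rail $(M+j,\beta)$. Let $\theta^t_{j,\beta}$ be the fraction of them that $\pi$ orders against the reference direction. Define

$$\xi^t(j)=\theta^t_{j,1}-\theta^t_{j,0}\in[-1,1],\qquad J_t=\{a\in A:\langle\xi^t,\chi_a\rangle\ge\delta\ell\}.$$

By Cauchy–Schwarz and (3),

$$(|J_t|\,\delta\ell)^2\le\ell\,\Big\|\sum_{a\in J_t}\chi_a\Big\|^2\le\ell^2\big(|J_t|+|J_t|^2\delta^2/2\big).$$

Hence $|J_t|\le2/\delta^2$.

Let $\beta=\lambda^t_{M+j}(a_t)$. In $\mathbf G_{\mathbf a}$, the first $L$ edges of rail $(M+j,\beta)$ are reversed, and those of rail $(M+j,1-\beta)$ are not. The number of errors that $\pi$ makes on these $2L$ edges is

$$L(1-\theta^t_{j,\beta})+L\theta^t_{j,1-\beta}=L\big(1-\xi^t(j)\chi_{a_t}(j)\big).$$

Summing over $j$ and $t$ gives

$$D_{top}(\pi,\mathbf G_{\mathbf a})\ge L\sum_t\big(\ell-\langle\xi^t,\chi_{a_t}\rangle\big).$$

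On the other hand, $|\mathbf E|=k(2\ell L+3M+3mN)\le2k\ell L(1+\delta)$ by the choice of $L$. So $(\frac12-\delta)|\mathbf E|\le k\ell L(1-\delta)$. Under the assumed bound on $D_{top}$, the average of $\langle\xi^t,\chi_{a_t}\rangle$ over $t$ is therefore at least $\delta\ell$. ∎

#### Completing the reduction

Suppose an algorithm as in Theorem 2 exists. Given $\psi$, construct $K$ and run the algorithm on $p$, stopping it when its time bound expires.

All its requests can be answered with $\mathrm{poly}(n)$ overhead per step. The values of $\Phi$ are the rational numbers (1). A singleton conditional is a product of four one-bit probabilities, which bisection computes to the required precision. Samples are drawn with these probabilities computed to within $2^{-n^2}$, which changes the law of the whole run by $o(1)$ in total variation.

If the algorithm returns an order, compute the sets $J_t$. For each $t$ and each $a\in J_t$, try all $N^{k-1}$ assignments to the other groups. Accept only if a satisfying assignment is found.

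An unsatisfiable formula is never accepted. By Lemmas 4 and 5, a uniquely satisfiable formula is accepted with probability at least $2/3-o(1)$, and one repetition raises this above $2/3$. The running time is

$$\big(d^{k-\varepsilon}+N^{k-1}\big)\,\mathrm{poly}(n)\le2^{(1-\varepsilon/k)n}\,\mathrm{poly}(n).$$

This contradicts the choice of $q$. ∎

### A.3 Proof for Proposition 1

**Part 1.** Take $k$ independent complete binary trees with $d/k\ge3$ nodes each. In each tree, draw a fair bit at one node and propagate it outwards, flipping it with probability $\frac14$ on every edge. The law does not depend on the starting node. So orienting each tree away from any root gives a visible minimal I-map.

Each root has randomness $\phi(\frac12,\frac12)$, and all other nodes have the smaller value $\phi(\frac14,\frac34)$. A root of degree one therefore produces exactly one inversion. Each tree has at least $d/2k$ such nodes.

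**Part 2.** Let $s=d/2k$, and take $k$ disjoint copies of the complete bipartite graph $K_{s,s}$. Apply Lemma 2 with unit weights, offsets $0$ on the left and $s$ on the right, and $\eta=1/(2s)$. If all edges point from left to right, all conditional entropies are equal.

Now reverse one edge $u\to v$ in each copy. The result is acyclic: list the other left nodes, then $v$, then $u$, then the other right nodes. The entropy of $v$ rises by $\eta$ and that of $u$ falls by $\eta$. The only inversion in that copy is $v\to u$. There are $s^{2k}$ choices.

**Part 3.** Let $X_d$ be a fair bit, and fix $0<\theta_1<\dots<\theta_{d-1}<\frac12$. Given $X_d=z$, let the other variables be independent with

$$\Pr(X_i=1\mid X_d=z)=\theta_i+(2z-1)\tau.$$

As $\tau\to0$, every conditional distribution of every variable tends to its marginal. The function $\theta\mapsto\phi(\theta,1-\theta)$ is strictly increasing on $[0,\frac12]$. So for small $\tau>0$, every minimal I-map satisfies $h(1)<\dots<h(d)$.

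For $P\subseteq[d-1]$, order the nodes of $P$ increasingly, then node $d$, then the rest. In the minimal I-map of this order, no edge within $P\cup\{d\}$ is an inversion, and every remaining node has $d$ as its only parent. So all inversions start at $d$. The children of $d$ are $[d-1]\setminus P$, so the $2^{d-1}$ graphs are distinct. ∎

## B Related Work

**Ordering-based causal discovery.** Identifiability under equal variances is due to Peters and Bühlmann [16]. Greedy algorithms and weaker variance conditions appear in [4, 8, 14], and criteria based on majorization or the trace in [3, 6]. Gao and Aragam [7] give entropy conditions for general Bayesian networks, and Rajendran et al. [17] treat Bregman information. The selection in step 2 of Algorithm 1 is the top-down rule of [4, 7, 17]. The additions here are the deletion loop and the treatment of nodes out of causal order.

**Background knowledge.** Known orientations and partial orders have long been combined with conditional independence constraints [11, 19]. Wu and Drton [23] characterize equivalent Gaussian models when variances are equal within known blocks. Theorem 1 combines order knowledge with inequalities on the remaining edges, and identifies the graph for every positive distribution.

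**Computational hardness.** Chickering, Heckerman and Meek [5] show that finding a network with few parameters is NP-hard, even with an independence oracle. Bhattacharyya et al. [1] extend this to a promise version, and Ordyniak and Szeider [13] study the parameterized complexity of score maximization. These results concern optimizing a size or score criterion. Theorem 2 concerns a uniquely identifiable graph that is $k$ edges away from satisfying Condition 1, fixes the exponent, and applies to approximate orders. We are not aware of an earlier lower bound of this kind.

**Techniques.** The shared bits in Lemma 2 follow the pairwise independent network model of information theory [12]. That an acyclic orientation is determined by its in-degrees is classical. Splitting the variables of a formula into $k$ groups is standard in SETH reductions [15]. Encoding a witness so that a weak approximation reveals it goes back to Kumar and Sivakumar [10], and the list bound in Lemma 5 is the Johnson bound.
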